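\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathcal{I}}

\begin{document}

\begin{center}
{\bf\LARGE On the Cost of Softmax: Exponential Benefits of\\[.3em] Normalized Sigmoid Gating in Mixture of Experts}\\[1.2em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The DeepSeek models changed the mixture-of-experts (MoE) architecture in two ways: they added shared experts, and they replaced the softmax gate by a normalized sigmoid gate. Existing theory compares the two gates through parameter estimation rates, with each gate fitted to data generated by itself, and finds polynomial differences. We compare them on the same data and show that the difference is exponential. A normalized sigmoid gate imitates any softmax gate with no extra experts. In the other direction, imitating $k$ sigmoid-gated experts to a \emph{fixed} total variation accuracy can require $2^{(1-\delta)k}$ softmax-gated experts, and the base $2$ is optimal. The bound allows arbitrary router weights and any number of shared experts, and it persists under Top-$K$ routing with $K=\mathcal O(k)$. We also classify all continuous gating scores: positive mixtures of exponentials have linear softmax cost, and every other score has exponential cost. Shared experts, in turn, replace a product of two expert counts by their sum. Finally, for smooth additive regression in dimension $d$, least squares attains the rate $n^{-4/5}$ with sigmoid gating but only $n^{-4/(d+4)}$ with softmax gating, up to logarithms, however the number of softmax experts is chosen.
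\end{abstract}

\section{Introduction}

Mixture of experts \cite{jacobs,jordan} combines several predictors through an input-dependent gate, and its sparse version \cite{shazeer} is now a standard way to scale language models. For three decades the default gate was the softmax of affine logits. DeepSeekMoE \cite{dai} added \emph{shared experts}, which bypass the gate, so that routed experts need not store the same knowledge repeatedly. DeepSeek-V3 \cite{v3} then replaced the exponential in the softmax by a sigmoid.

Nguyen et al.\ \cite{source} asked whether these two choices bring a statistical benefit. They proved upper bounds on the estimation error of expert parameters in over-specified Gaussian MoE. For instance, a rate of $n^{-1/4}$ under softmax gating becomes $n^{-1/2}$ in one regime of normalized sigmoid gating. In such comparisons the data distribution and the estimand change with the gate, and the dimension and the number of experts are hidden in constants. This leaves open the question faced by a model designer. \emph{On the same data, and for the same prediction task, can one architecture do what the other cannot, and by how much?}

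\medskip\noindent
\textbf{Contributions.} We answer this question for both ingredients. Table~\ref{tab} summarizes the results.

\emph{(1) The saving from shared experts.} A softmax model with $k_1$ shared and $k_2$ routed experts can be rewritten with $k_2(k_1+1)$ routed experts alone. This number is essentially necessary even at fixed accuracy (Theorem~\ref{thm:shared}).

\emph{(2) An exponential separation between the gates.} Sigmoid gating imitates softmax gating for free, whereas the converse costs between $2^{(1-\delta)k}$ and $k2^{k-1}$ experts (Theorem~\ref{thm:dense}). The same exponent appears for sparse softmax routers with a comparable number of active experts (Theorem~\ref{thm:sparse}).

\emph{(3) A classification of gating functions.} The softmax cost of a score function is linear if the score is a Laplace transform, and exponential otherwise (Theorem~\ref{thm:dich}).

\emph{(4) The curse of dimensionality.} A softmax MoE layer cannot exploit additive structure, while a sigmoid layer can. We determine the softmax approximation and least squares rates up to logarithmic factors (Theorems~\ref{thm:approx} and~\ref{thm:lse}).

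\begin{table}[t]
\centering
\caption{Summary. The first two rows count experts at a fixed accuracy that depends on $\delta$. The last two concern smooth additive functions on $[0,1]^d$ and omit logarithms.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{With the ingredient} & \textbf{Softmax without it}\\ \hline
Shared experts: model size & $k_1+k_2$ & $k_2+(1-\delta)k_1k_2$\\ \hline
Sigmoid gating: model size & $k$ & $2^{(1-\delta)k}$\\ \hline
Sigmoid gating: error with $m$ experts & $m^{-2}$ & $m^{-2/d}$\\ \hline
Sigmoid gating: least squares error & $n^{-4/5}$ & $n^{-4/(d+4)}$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent
\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, $\sigma(z)=1/(1+e^{-z})$, and $\pi(\cdot|\mu,\nu)$ for the Gaussian density with mean $\mu$ and variance $\nu$. For conditional densities, $V(p,p')=\frac12\E_X\int|p(y|X)-p'(y|X)|\,dy$. Mutual information in nats is $\MI$, and binary entropy in bits is $H_2$. Log-concave functions may vanish. The constants $c,C$ may change between lines.

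\section{Related Work}

On the statistical side, the comparison of gates through parameter estimation was developed in \cite{sigmoid,source,pham}. The polynomial systems that govern the softmax bounds of \cite{source} were solved in \cite{zhang}, and the role of expert separation is studied in \cite{geometry}. Oracle inequalities for dense and sparse routing appear in \cite{he,ghosh}; the first of these also shows how shared experts extract common structure. Classical approximation theory gives upper bounds for softmax MoE \cite{zeevi}, including the rate $m^{-2/d}$ of Jiang and Tanner \cite{jiang} for twice differentiable functions. These results do not bound from below the cost of imitating one gate by another.

On the expressivity side, Boix-Adser\`a and Rigollet \cite{boix} prove an exponential separation between sparse layers with different numbers of active experts, and Wang and E \cite{wang} study the benefit of depth. Closest to our question, Usami et al.\ \cite{usami} show that the \emph{exact} fusion of softmax attention heads can require exponentially many atoms. Our main lower bounds concern approximation at an accuracy that does not shrink with the model size, which is what a statistical conclusion requires. To our knowledge, they are the first exponential separation between the two gating functions.

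Our tools are classical. They include Pr\'ekopa's theorem \cite{prekopa}, McCann's displacement convexity \cite{mccann}, and the Bernstein--Widder theorem \cite{widder}. Inequality~\eqref{eq:deficit} below is the transport proof of Pr\'ekopa's theorem with its remainder retained. We bound least squares from below by exhibiting a competitor that fits the noise, in the spirit of \cite{chatterjee}.

\section{On Shared Expert Strategy}

\textbf{Problem setting.} Given a score function $\psi\ge0$ and affine logits $z_i(x)=\beta_{1i}^\top x+\beta_{0i}$ on $\R^d$, the \emph{$\psi$-gated model} with $k_1\ge0$ shared and $k_2\ge1$ routed experts is
\begin{equation}\label{eq:model}
p(y|x)=\sum_{s=1}^{k_1}\omega_s\,\pi(y|h_{1s}(x),\tau_s)+\omega_0\sum_{i=1}^{k_2}g_i(x)\,\pi(y|h_{2i}(x),\nu_i),
\qquad g_i=\frac{\psi(z_i)}{\sum_l\psi(z_l)}.
\end{equation}
The weights $\omega_0,\dots,\omega_{k_1}$ are positive and sum to one, and the gate is uniform wherever all scores vanish. We call \eqref{eq:model} a \emph{softmax model} if $\psi=\exp$ and a \emph{sigmoid model} if $\psi=\sigma$. With $\omega_0=1/2$ these are the two models of \cite{source}.

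The targets in our lower bounds have finitely many constant experts, indexed by integer \emph{labels}:
\begin{equation}\label{eq:target}
p^*(y|x)=\sum_{a\in\mathbb Z}w_a(x)\,\pi(y|a\Delta,1).
\end{equation}

\noindent\textbf{Universal assumptions.} The following hold in Sections 3 and 4.

\emph{(A.1) The coordinates of $X$ are i.i.d.\ with an even log-concave density $\rho$, for example uniform or Gaussian.}

\emph{(A.2) Every expert has the form $h(x)=\eta_1^\top x+\eta_0+r(x)$, where $\eta_1,\eta_0$ are arbitrary and $r$ is measurable with $|r|\le\Lambda$. If $\rho$ is standard Gaussian, $r$ may instead be $\Lambda$-Lipschitz.}

\emph{(A.3) When a target \eqref{eq:target} is considered at accuracy $\epsilon$, its spacing satisfies $\Delta\ge8\sqrt{(1+\Lambda^2)/\epsilon}$.}

\medskip\noindent
Assumption (A.2) covers all linear experts and any uniformly bounded family of feed-forward experts. We place no restriction on router weights, variances or mixing weights.

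\begin{definition}[Softmax cost]
$N_\epsilon(p^*)$ is the least number of routed experts in a softmax model $p$ with $V(p,p^*)\le\epsilon$, where $p$ may have any number of shared experts. $N^\circ_\epsilon(p^*)$ is the same quantity when $p$ has no shared experts.
\end{definition}

\noindent\textbf{Technical challenges.} A lower bound on $N_\epsilon$ must exclude exponentially large models with unbounded weights, so local expansions and compactness are unavailable. Parameter counting says nothing about a single explicit target, and a soft gate has no regions to count. We use a convexity property that is special to the softmax. Call $F=\sum_lv_lg_l$, with constants $v_l\ge0$, a \emph{positive combination}. For a softmax gate, both
\begin{equation}\label{eq:key}
g_i=\frac{e^{z_i}}{\sum_le^{z_l}}\qquad\text{and}\qquad\frac{g_i}{1+F}=\frac{e^{z_i}}{\sum_l(1+v_l)e^{z_l}}
\end{equation}
are log-concave, for \emph{every} $i$ and \emph{every} positive combination $F$. The next lemma makes this quantitative.

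\begin{lemma}[Confinement]\label{lem:conf}
Let $X$ have a log-concave density and let $\mathsf H$ be a half-space. Let $q_1,\dots,q_m$ be log-concave functions that sum to one, and let $G:\R^d\to[0,1]$ be such that every $q_iG$ is log-concave. Then
\[
\sum_{i=1}^m\min\big\{\E[q_i\one_{\mathsf H}],\ \E[q_i\one_{\mathsf H^c}]\big\}\le800\,\E\big|G-2^{-\one_{\mathsf H}}\big|.
\]
In particular, if $q=g$ is a softmax gate, the left side is at most $800\,\E|F-\one_{\mathsf H}|$ for every positive combination $F$.
\end{lemma}

Draw an index $I$ with $\PP(I=i|X)=q_i(X)$. The left side is the smallest error probability for guessing $\one_{\mathsf H}(X)$ from $I$. So if \emph{some} group of softmax experts detects a boundary, then \emph{nearly all} experts, weighted by usage, are confined to one side of it. This is true however little weight the group carries, because $F$ can be rescaled. An expert that is needed on both sides must be duplicated.

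\begin{theorem}\label{thm:shared}
Every softmax model $p^*$ with $k_1$ shared and $k_2$ routed experts has $N_0^\circ(p^*)\le k_2+k_1k_2$. Conversely, for all $k_1,k_2,d\ge1$ and $\epsilon>0$, some such model of the form \eqref{eq:target} has
\[
N^\circ_\epsilon(p^*)\ge k_2+(1-C\epsilon)\,k_1k_2,
\]
where $C$ is an absolute constant.
\end{theorem}

Thus the redundancy that motivated \cite{dai} can be forced by the softmax itself, and then no training method removes it. The results in the main text are proved in Appendices B and C.

\section{On Normalized Sigmoid Gating}

We begin with two elementary conversions.

\begin{proposition}\label{prop:conv}
Every softmax model is a limit in $V$ of sigmoid models with the same experts. Every sigmoid model $p^*$ with $k$ routed experts has $N_0(p^*)\le k2^{k-1}$.
\end{proposition}

To show that the second conversion cannot be shortened, we take a router that is a multiple of the identity. For $k\le d$, let $p^\psi_{k,R}$ be the target \eqref{eq:target} with one shared and $k$ routed experts given by
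\begin{equation}\label{eq:hard}
w_0=\frac12,\qquad w_j(x)=\frac12\cdot\frac{\psi(Rx_j)}{\sum_{l=1}^k\psi(Rx_l)},\quad j\in[k].
\end{equation}

\subsection{Dense Softmax Gating}

\begin{theorem}\label{thm:dense}
Let $0<\epsilon<1/22000$ and $\delta=H_2(11000\,\epsilon)$. If $d\ge k\ge\epsilon^{-2}$ and $R\ge4\rho(0)/\epsilon$, then
\[
2^{(1-\delta)k}\ \le\ N_\epsilon(p^\sigma_{k,R})\ \le\ k2^{k-1}.
\]
\end{theorem}

\emph{(i) Sharpness.} We have $\delta\to0$ as $\epsilon\to0$, so the base $2$ is exact. The parameters $\epsilon,R,\Delta$ need not change with $k$ or $d$. Since $N_\epsilon$ does not count shared experts, they cannot substitute for the sigmoid.

\emph{(ii) Hierarchical gates.} The proof uses only inequality \eqref{eq:near}. That inequality also holds for the two-level softmax hierarchy \cite{jordan} that picks $j\in[k]$ uniformly and then emits label $j$ with probability $\sigma(Rx_j)$, and label $0$ otherwise. Flattening a hierarchy with $2k$ leaves can therefore cost $2^{(1-\delta)k}$ experts at fixed accuracy.

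\emph{(iii) Sample complexity.} The theorem has the following consequence for estimation.

\begin{corollary}\label{cor:sample}
Fix $\epsilon,R,\Delta$ as in Theorem~\ref{thm:dense}, and draw $n$ samples from $p^\sigma_{k,R}$. Put $L=\max\{R,k\Delta\}$.
\begin{enumerate}
\item[(a)] Consider sigmoid models with $\omega_0=1/2$, one shared and $k$ routed linear experts, coefficients in $[-L,L]$ and variances in $[1/L,L]$. The maximum likelihood estimator over this class has $V$-error at most $\epsilon$ with probability at least $0.99$ once $n\ge Ckd\log(kd)$, where $C$ does not depend on $k,d$.
\item[(b)] For any $\gamma>0$, an estimator that returns a softmax model with at most $n^\gamma$ routed experts has $V$-error larger than $\epsilon$ unless $n\ge2^{(1-\delta)k/\gamma}$.
\end{enumerate}
\end{corollary}

Part (b) needs some restriction on the estimator, since Proposition~\ref{prop:conv} converts a sigmoid fit into an exponentially large softmax model. Theorem~\ref{thm:lse} will treat least squares with no restriction on size.

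\subsection{Sparse Softmax Gating}

A \emph{Top-$K$ softmax gate} \cite{shazeer} applies the softmax to the $K$ largest logits, with a fixed rule for ties, and gives weight zero to the other experts. Truncation destroys \eqref{eq:key}, but the separation survives.

\begin{theorem}\label{thm:sparse}
For every $\delta\in(0,1)$ there are constants $C_1,C_2$, depending only on $\delta$ and $\rho$, with the following property. Let $A\ge2$, $R=C_1\log A$, $\epsilon=A^{-C_2}$ and $d\ge k\ge2$. Let $p$ be a Top-$K$ softmax model with $K\le Ak$ and any number of shared experts, in which every expert has the form $\eta_0+r(x)$ with $|r|\le\Lambda$. If $V(p,p^\sigma_{k,R})\le\epsilon$, then $p$ has at least $2^{(1-\delta)(k-1)}$ routed experts.
\end{theorem}

So a sparse softmax router must either activate $k\epsilon^{-1/C_2}$ experts per input or store exponentially many. The power of $1/\epsilon$ is of the right form. Indeed, approximate $\sigma(Rt)$ uniformly within $1/Q$ by $Q^{-1}\sum_{q\le Q}\one\{t>t_q\}$. Give label $j$ to experts with logits $\zeta(x_j-t_q)$, and label $0$ to experts with the opposite logits. For small $\zeta>0$, the Top-$kQ$ gate on these $2kQ$ experts is nearly uniform on the positive logits. By \eqref{eq:denom}, this model is within $1/Q+k^{-1/2}$ of $p^\sigma_{k,R}$.

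\subsection{General Score Functions}

\begin{theorem}\label{thm:dich}
Let $\rho$ have bounded support, and let $\psi:\R\to[0,\infty)$ be continuous and not identically zero.
\begin{enumerate}
\item[(a)] Suppose $\psi(z)=\int e^{sz}\mu(ds)$ for a positive measure $\mu$. For all $R,\epsilon>0$ there is $C=C(\psi,R,\epsilon)$ such that $N_\epsilon(p^*)\le Ck$ for every $\psi$-gated model $p^*$ with $k$ routed experts whose logits are bounded by $R$ in absolute value on the support of $X$.
\item[(b)] Otherwise there are $R,\epsilon,c>0$ such that $N_\epsilon(p^\psi_{k,R})\ge e^{ck}$ for all large $k$ and all $d\ge k$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Examples.} The scores $\cosh z$ and $1+e^z$ fall under (a). A non-constant Laplace transform grows at least exponentially in some direction. Hence the sigmoid, the ReLU, the softplus and their positive powers all fall under (b).

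The same argument shows that the sigmoid router need not be steep or aligned with the axes.

\begin{corollary}\label{cor:generic}
Let $X$ be standard Gaussian, and let $p^*$ be \eqref{eq:hard} with $\psi=\sigma$ and $Rx_j$ replaced by $\beta_j^\top x$, for any unit vectors $\beta_1,\dots,\beta_k$. Let $\kappa$ be the largest eigenvalue of $\sum_j\beta_j\beta_j^\top$. There are absolute constants $\epsilon,c,C>0$ such that $N_\epsilon(p^*)\ge e^{ck/\kappa}$ whenever $k\ge C\kappa$.
\end{corollary}

For $k\le d$ independent uniformly random directions, $\kappa$ is bounded with high probability. The exponential cost is therefore typical among routers.

\section{On Regression with MoE Layers}

\textbf{Problem setting.} Inside a neural network, an MoE layer is the function $F=\sum_{i\le m}g_ih_i$. An additive shared expert can be absorbed into the $h_i$ because the gates sum to one. Experts may now cancel one another, so a different argument is needed.

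Let $X$ be uniform on $[0,1]^d$ with $d\ge2$, and consider the additive class
\[
\mathcal A=\Big\{f(x)=\frac1d\sum_{j=1}^df_j(x_j):\ f_j\in C^2[0,1],\ \ \|f_j\|_\infty,\|f_j'\|_\infty,\|f_j''\|_\infty\le1\Big\}.
\]
Let $\mathcal L$ be the set of linear experts with $\|\eta_1\|_1+|\eta_0|\le4$. Let $\mathcal H_B$ be the set of experts that extend holomorphically to a neighborhood of $\{z:\operatorname{Re}z\in[0,1]^d,\ \|\operatorname{Im}z\|_\infty\le1/d\}$, with modulus at most $B$ on this set. Then $\mathcal L\subset\mathcal H_5$. Two-layer GELU networks with bounded weights lie in $\mathcal H_B$ with $B$ polynomial in $d$ and the width.

\begin{theorem}\label{thm:approx}
(a) Every $f\in\mathcal A$ is approximated uniformly by a layer with at most $m$ experts from $\mathcal L$. The error is at most $3(d/m)^2$ under sigmoid gating, provided $m\ge2d$, and at most $m^{-2/d}$ under softmax gating. Router coefficients of size at most $dm^2$ suffice.

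(b) Let $m,B\ge1$ and $L=\log(2dmB)$. There is $f\in\mathcal A$ with $\|f\|_\infty\le m^{-2/d}L^{-2}$ such that every softmax layer $F$ with at most $m$ experts from $\mathcal H_B$ and an arbitrary router satisfies
\[
\PP\big(|F(X)-f(X)|\ge c\,d^{-7}L^{-5}\,m^{-2/d}\big)\ge c\,d^{-2}L^{-2},
\]
where $c>0$ is an absolute constant.
\end{theorem}

Thus the rate $m^{-2/d}$ of \cite{jiang} is optimal for a single softmax gate, up to logarithms, even on additive functions.

\medskip\noindent
\textbf{Least squares estimation.} We observe $Y_i=f(X_i)+\xi_i$ for $i\in[n]$, with i.i.d.\ uniform inputs and independent standard Gaussian noise. Let $\mathcal F^\psi_m$ consist of the $\psi$-gated layers with at most $m$ experts from $\mathcal L$ and router coefficients in $[-n^3,n^3]$. Let $\widehat F^\psi_m$ be any least squares estimator over $\mathcal F_m^\psi$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

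\begin{theorem}\label{thm:lse}
Fix $d\ge2$. The following hold with probability tending to one, for constants that depend only on $d$.
\begin{enumerate}
\item[(a)] For suitable deterministic $m,m'$, and uniformly in $f\in\mathcal A$,
\[
\|\widehat F^\sigma_{m}-f\|_n^2\le C\Big(\frac{\log n}{n}\Big)^{4/5},\qquad
\|\widehat F^{\exp}_{m'}-f\|_n^2\le C\Big(\frac{\log n}{n}\Big)^{4/(d+4)}.
\]
\item[(b)] For a deterministic sequence of true functions $f=f_n\in\mathcal A$,
\[
\inf_{m\ge1}\|\widehat F^{\exp}_m-f\|_n^2\ge c\,n^{-4/(d+4)}(\log n)^{-12}.
\]
\end{enumerate}
\end{theorem}

The data, the experts and the fitting criterion are identical, and only the gate differs. Sigmoid gating attains the optimal rate for additive models \cite{stone} up to a logarithm. Softmax gating attains only the rate for unstructured $d$-variate regression, even if an oracle picks the number of experts after seeing the data.

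\section{Discussion}

Both ingredients of DeepSeekMoE address one limitation of the softmax: a routing decision made anywhere in the gate splits all of its experts. Shared experts exempt some experts from this splitting, and so turn a product of expert counts into a sum. Sigmoid gating lets $k$ independent decisions coexist, and so turns $2^k$ into $k$.

The results have limits. We did not optimize the numerical constants, and they are far from practical values. Some restriction on the experts is unavoidable, since equally weighted quantile functions approximate \eqref{eq:target} with no routing at all. Theorem~\ref{thm:sparse} does not cover routers that select and weight experts by different logits. Theorem~\ref{thm:lse} concerns in-sample error and global minimizers. Finally, we treat a single layer, and it is open how much of the gap can be closed by depth.

\appendix
\section{Classical Tools and Auxiliary Lemmas}

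We use the following published facts.

\begin{enumerate}
\item[(F1)] \cite{prekopa} Marginals of integrable log-concave functions are log-concave. Hence affine images and independent sums of log-concave random vectors are log-concave.
\item[(F2)] \cite{bl} If the density of $X$ is a log-concave function times the standard Gaussian density, and $r$ is $\Lambda$-Lipschitz, then $\operatorname{Var}r(X)\le\Lambda^2$.
\item[(F3)] \cite{mccann} Let $P$ have a log-concave density, and let $\mu_0,\mu_1$ have bounded densities relative to $P$. For their optimal quadratic-cost coupling $(W_0,W_1)$, the map $\lambda\mapsto\KL(\mathrm{Law}((1-\lambda)W_0+\lambda W_1)\|P)$ is convex on $[0,1]$.
\item[(F4)] \cite{widder} A continuous $\psi:\R\to\R$ is the two-sided Laplace transform of a positive measure if and only if all finite matrices $[\psi((s_a+s_b)/2)]_{a,b}$ are positive semidefinite.
\item[(F5)] \cite{carlen} Let $\gamma_d$ be the standard Gaussian law. If unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I_d$, then every random vector $Z$ satisfies $\sum_jc_j\KL(\mathrm{Law}(u_j^\top Z)\|\gamma_1)\le\KL(\mathrm{Law}(Z)\|\gamma_d)$.
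\item[(F6)] (Fano.) Let $S_1,\dots,S_k$ be independent fair bits, and let $I$ take at most $m$ values. If the bits can be guessed from $I$ with average error probability at most $\theta\le1/2$, then $\log_2m\ge k(1-H_2(\theta))$. Indeed, $k\le H(I)+\sum_jH(S_j|I)\le\log_2m+kH_2(\theta)$.
\end{enumerate}

The next lemma reduces densities to gates. The one after it handles general scores.

\begin{lemma}[Rounding]\label{lem:round}
Let $p^*$ have the form \eqref{eq:target}, and let $p$ be a softmax model with $V(p,p^*)\le\epsilon$. Each expert of $p$ can be given an integer label so that the total weight $F_a(x)$ of the experts with label $a$ satisfies
\[
\sum_a\E|F_a-w_a|\le12\epsilon.
\]
Each $F_a$ is a positive combination of the routed gates. The displayed bound holds for an arbitrary gate if all experts have the form $\eta_0+r(x)$ with $|r|\le\Lambda$.
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
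Let $\varphi\ge0$ be continuous. Suppose that $[\varphi((s_a+s_b)/2)]_{a,b}$ is not positive semidefinite for some $s_1<\dots<s_Q$ in the interior of the support of $\rho$. Then there is $c_*=c_*(\rho,\varphi)>0$ with the following property. Let $X=(T,W)$, where $T\sim\rho$ is independent of $W$, and $W$ has a log-concave density in any dimension. Let $I$ be drawn from any softmax gate $g(X)$, and let $F$ be any positive combination. Then
\[
\MI(I;T)+\E|F(X)-\varphi(T)|\ge c_*.
\]
\end{lemma}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:shared}}

The logits $z_i+\log\omega_s$, for $i\in[k_2]$ and $0\le s\le k_1$, produce the weights $\omega_sg_i$. Attach routed expert $i$ when $s=0$ and shared expert $s$ otherwise. This gives the upper bound.

\medskip\noindent\textbf{Stage 1 - The target.} Let $t_1<\dots<t_{k_2-1}$ cut $\R$ into intervals $J_1,\dots,J_{k_2}$ of equal $\rho$-mass. Let $S$ be the index of the interval that contains $X_1$. Define ideal weights $\bar w_{-s}=1/(2k_1)$ for $s\in[k_1]$, and $\bar w_l=\frac12\one\{S=l\}$ for $l\in[k_2]$.

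Let $p^*$ have shared weights $\bar w_{-s}$, $\omega_0=1/2$, and routed logits $z_l=R\sum_{l'<l}(x_1-t_{l'})$. For large $R$ we have $\sum_a\E|w_a-\bar w_a|\le\epsilon$. Suppose that a softmax model with $m$ experts, none of them shared, is within $\epsilon$ of $p^*$. Lemma~\ref{lem:round} gives labels $\lambda(i)$ with $\sum_a\E|F_a-\bar w_a|\le13\epsilon$.

\medskip\noindent\textbf{Stage 2 - Each expert lives in one interval.} Draw $I$ from the gate and put $P_{il}=\PP(I=i,S=l)$. Apply Lemma~\ref{lem:conf} with $F=2F_l$ to the law of $X$ given $S\in\{l-1,l\}$, which is log-concave. This gives $\sum_i\min\{P_{i,l-1},P_{il}\}\le1600\,\E|F_l-\bar w_l|$.

By (F1), $t\mapsto\E[g_i|X_1=t]$ is log-concave. Its infimum over $J_l$ is therefore at least the smaller of its suprema over any earlier and any later interval. The intervals have equal mass, so $l\mapsto P_{il}$ is unimodal. Consequently
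\[
\sum_i\Big(\sum_lP_{il}-\max_lP_{il}\Big)=\sum_i\sum_{l\ge2}\min\{P_{i,l-1},P_{il}\}\le20800\,\epsilon.
\]
Hence $S=\widehat S(I)$ for some function $\widehat S$, except with probability $20800\,\epsilon$.

\medskip\noindent\textbf{Stage 3 - Counting.} The law of $(\lambda(I),S)$ gives mass at least $1-20800\,\epsilon$ to the at most $m$ pairs $(\lambda(i),\widehat S(i))$. It is within $7\epsilon$ in total variation of the law $(a,l)\mapsto\E[\bar w_a\one\{S=l\}]$. The latter has $k_2(k_1+1)$ atoms, each of mass at least $1/(2k_1k_2)$. Therefore $k_2(k_1+1)-m\le2k_1k_2\cdot20807\,\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

The upper bound is Proposition~\ref{prop:conv}. For the lower bound, put $D=\sum_{l\le k}\sigma(RX_l)$. Its terms are independent, lie in $[0,1]$, and have mean $1/2$ because $\rho$ is even. Hence
\begin{equation}\label{eq:denom}
\sum_{j=1}^k\E\Big|w_j-\frac{\sigma(RX_j)}k\Big|=\E\Big|\frac12-\frac Dk\Big|\le\frac1{2\sqrt k}.
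\end{equation}
Also $\E|\sigma(RX_j)-\one\{X_j>0\}|\le\E e^{-R|X_j|}\le2\rho(0)/R$. The conditions on $k$ and $R$ now give
\begin{equation}\label{eq:near}
\sum_{j=1}^k\E\Big|w_j-\frac1k\one\{X_j>0\}\Big|\le\epsilon.
\end{equation}
Take a softmax model with $m$ routed experts that is within $\epsilon$ of the target. Lemma~\ref{lem:round} and \eqref{eq:near} yield positive combinations $kF_j$ with
\[
\frac1k\sum_{j=1}^k\E\big|kF_j-\one\{X_j>0\}\big|\le13\epsilon.
\]
Draw $I\in[m]$ from the routed gate. By Lemma~\ref{lem:conf}, the independent fair bits $\one\{X_j>0\}$ can be guessed from $I$ with average error at most $10400\,\epsilon$. Then (F6) gives $\log_2m\ge(1-\delta)k$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

\textbf{Proof overview.} Most labels have few active experts, so the weight of a label is comparable to the weight of its top expert. Differences of top logits are convex on suitable cells, and Lemma~\ref{lem:conf} applies to those cells.

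Choose $\theta\le1/32000$ with $H_2(16000\,\theta)\le\delta$. Define $0<T<T'$ by $\PP(X_1<-T)=\theta$ and $\PP(X_1<-T')=\theta/2$. Put $\Gamma=\log(8A/\theta)$ and $s=\sigma(-RT)/2$. Taking first $C_1$ and then $C_2$ large, we have for all $A\ge2$
\[
2\sigma(-RT')\le s/4,\qquad R\ge2\rho(0)\Gamma/\theta^2,\qquad\epsilon\le s\theta^2/240.
\]

\noindent\textbf{Stage 1 - Shared experts are negligible.} Apply Lemma~\ref{lem:round} and put $e_j=k\E|F_j-w_j|$. The average of $e_j$ over $j\in[k]$ is at most $12\epsilon$. Write $F_j=c_j+\widetilde F_j$, where the constant $c_j$ is the shared part. Let $D$ be as in \eqref{eq:denom}.

The variable $D-\sigma(RX_j)$ is independent of $X_j$ and symmetric about $(k-1)/2\ge k/4$. So the event $\{X_j<-T',\,D\ge k/4\}$ has probability at least $\theta/4$. On this event $kw_j\le s/4$. Averaging the inequality $c_j\le F_j$ over it gives $kc_j\le s/4+4e_j/\theta$.

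\medskip\noindent\textbf{Stage 2 - Most labels are good.} Call $j\in[k]$ \emph{good at $x$} if the following three conditions hold:
\[
x_j\ge-T;\qquad\text{at most $A/\theta$ active routed experts have label $j$};\qquad|\widetilde F_j-w_j|\le w_j/2.
\]
The first fails with probability $\theta$. At each $x$, the second fails for at most $\theta k$ labels. If the first holds then $kw_j\ge s$, so failure of the third forces $k|F_j-w_j|+4e_j/\theta>s/4$. By Markov's inequality this has probability at most $20e_j/(s\theta)$, which is at most $\theta$ on average over $j$.

Thus $b_j=\PP(j\text{ is not good at }X)$ has average at most $3\theta$. Fix a label $l$ with $b_l\le3\theta$.

\medskip\noindent\textbf{Stage 3 - Convexity.} Let $u_j(x)$ be the largest logit among all routed experts with label $j$, or $-\infty$ if there is none. This function is convex. If $j$ is good at $x$, some expert with label $j$ is active, and so one with logit $u_j(x)$ is active. Writing $Z$ for the sum of the exponentials of the active logits, we get
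\[
e^{u_j}\le Z\widetilde F_j/\omega_0\le(A/\theta)e^{u_j}.
\]
Note that $\log\sigma(z)-\min\{z,0\}\in[-\log2,0]$. So whenever $j$ and $l$ are both good at $x$ and $x_l>0$,
\begin{equation}\label{eq:kink}
|u_j(x)-u_l(x)-R\min\{x_j,0\}|\le\Gamma.
\end{equation}
Let $I(x)$ be the first expert with label $l$ that attains $u_l(x)$. Each set $\{I=i\}$ is convex, and $u_l$ is affine on it. Therefore $q_i=\one\{I=i\}$ and
\[
G_j=2^{-(1+\theta(u_j-u_l)/\Gamma)_+}
\]
satisfy the hypotheses of Lemma~\ref{lem:conf}.

Under \eqref{eq:kink}, we have $|G_j-\frac12|\le\theta$ if $x_j>0$, and $G_j=1$ if $x_j<-2\Gamma/(\theta R)$. The remaining range of $x_j$ has probability at most $\theta$. Hence, for $j\ne l$,
\[
\E\big[\,|G_j-2^{-\one\{X_j>0\}}|\ \big|\ X_l>0\big]\le2\theta+2b_j+2b_l.
\]
The right side has average at most $20\theta$ over $j\ne l$. The law of $X$ given $X_l>0$ is log-concave, and under it the other $k-1$ signs are independent fair bits. By Lemma~\ref{lem:conf} they can be guessed from $I$ with average error at most $16000\,\theta$. Fact (F6) completes the proof. \qed

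\subsection{Proofs of Theorem~\ref{thm:dich} and Corollary~\ref{cor:generic}}

\textbf{Part (a).} We may assume $\epsilon<1$. Here $\psi>0$ and $\int e^{R|s|}\mu(ds)<\infty$. Truncating and discretizing $\mu$ gives $\widetilde\psi(z)=\sum_{q\le C}c_qe^{s_qz}$, with $c_q>0$ and $|\widetilde\psi/\psi-1|\le\epsilon/2$ on $[-R,R]$. The resulting gates satisfy $\widetilde g_i\ge(1-\epsilon)g_i$, so the two models are within $\epsilon$ in $V$. The $\widetilde\psi$-gated model is a softmax model with the $Ck$ logits $s_qz_i+\log c_q$.

\medskip\noindent\textbf{Part (b).} By (F4), for large $R$ the function $\varphi(t)=\psi(Rt)$ satisfies the hypothesis of Lemma~\ref{lem:rigid}. In particular it is positive somewhere in the interior of the support, so $\bar\varphi=\E\varphi(X_1)\in(0,\infty)$. With $D=\sum_{l\le k}\varphi(X_l)$ we have
\[
\sum_{j=1}^k\Big|w_j-\frac{\varphi(X_j)}{2k\bar\varphi}\Big|=\frac12\Big|1-\frac D{k\bar\varphi}\Big|.
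\]
Take a softmax model with $m$ routed experts that is within $\epsilon$ of the target. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:avg}
\frac1k\sum_{j=1}^k\E|2k\bar\varphi F_j-\varphi(X_j)|\le24\bar\varphi\epsilon+\E|D/k-\bar\varphi|.
\end{equation}
For $\epsilon=c_*/(96\bar\varphi)$ and large $k$, the right side is at most $c_*/2$ by the law of large numbers. Apply Lemma~\ref{lem:rigid} with $T=X_j$ for each $j$. Since the coordinates are independent,
\[
\frac{c_*k}2\le\sum_{j=1}^k\MI(I;X_j)\le\MI(I;X)\le\log m.
\]

\noindent\textbf{The corollary.} Take $\varphi=\sigma$. It is strictly log-concave, so Lemma~\ref{lem:rigid} applies with $Q=2$. Here $T=\beta_j^\top X$ and $W$ is the component of $X$ orthogonal to $\beta_j$. The function $D/k$ is $\sqrt{\kappa/k}$-Lipschitz, so by (F2) the last term of \eqref{eq:avg} is at most $\sqrt{\kappa/k}$. For $k\ge C\kappa$ we obtain $\sum_j\MI(I;\beta_j^\top X)\ge c_*k/2$ as before.

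Complete $\kappa^{-1}\sum_j\beta_j\beta_j^\top$ to the identity with further rank-one terms. Apply (F5) to the law of $X$ given $I=i$, drop the added terms, and average over $i$. This gives $\sum_j\MI(I;\beta_j^\top X)\le\kappa\,\MI(I;X)\le\kappa\log m$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

\textbf{Part (a).} Put $R=m^2$. For sigmoid gating, let $N=\lfloor m/(2d)\rfloor\ge m/(4d)$. The piecewise linear interpolant of $f_j$ with mesh $1/N$ has error at most $1/(8N^2)$. It equals $A_j(t)+\sum_{l=1}^Nc_{jl}(t-l/N)_+$, where $A_j$ is affine with coefficients in $[-1,1]$ and $|c_{jl}|\le1/N$. For each pair $(j,l)$, use two experts:
\[
A_j(x_j)+Nc_{jl}(x_j-l/N)\ \text{ with logit }R(x_j-l/N),\qquad A_j(x_j)\ \text{ with logit }-R(x_j-l/N).
\]
Since $\sigma(z)+\sigma(-z)=1$, the gate has the constant denominator $dN$. Since $|t\sigma(Rt)-t_+|\le1/R$, the total error is at most $1/(8N^2)+1/R\le3(d/m)^2$.

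For softmax gating, let $N=\lfloor m^{1/d}\rfloor$ and let $x^i$ be the centers of the $N^d$ grid cubes. Let $h_i$ be the first-order Taylor polynomial of $f$ at $x^i$. Use the logits $-RE_i$ with $E_i=\|x-x^i\|^2$, which are affine up to a common term. Then $R(E_i-\min_lE_l)\le\log(1/g_i)$, and so
\[
|F-f|\le\frac1{2d}\sum_ig_iE_i\le\frac1{8N^2}+\frac{\log m}{2dR}\le m^{-2/d}.
\]

\noindent\textbf{Part (b): proof overview.} We find a random segment, of length at least of order $m^{-1/d}$, along which $F$ is analytic with bounds that do not depend on the router. A finite difference of high order then nearly annihilates $F$, but it detects a narrow bump of $f$.

For a large absolute constant $C_0$, set
\[
\tau=\frac1{5d},\quad\varrho=\frac\tau L,\quad\gamma=\frac{m^{-1/d}}4,\quad N=\Big\lceil\frac L{\tau\gamma}\Big\rceil,\quad q=\lceil C_0L\rceil,\quad b=\frac1{128d^2q}.
\]
Fix a $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Define
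\[
f(x)=\alpha\sum_{j=1}^d\sum_{l\in\mathbb Z}\chi\Big(\frac{Nx_j-l}b\Big),\qquad\alpha=\frac{c_0b^2}{dN^2},\qquad\beta=\frac\alpha{4\sqrt q}.
\]
For a small absolute constant $c_0$, we have $f\in\mathcal A$ and $\|f\|_\infty\le N^{-2}\le m^{-2/d}L^{-2}$.

\medskip\noindent\textbf{Stage 1 - A random segment.} Partition the cube into convex cells $\mathcal C_i$ according to the first index with the largest logit. Given $X$, draw $X'$ uniformly from the cell of $X$. Put $u=X'-X$ and $X_t=X+tu$.

Given the cell $\mathcal C_i$ and $X'$, the point $X_t$ is uniform on $(1-t)\mathcal C_i+tX'\subset\mathcal C_i$. So for $0\le t\le5\tau=1/d$, the density of $X_t$ is at most $(1-1/d)^{-d}\le4$. Moreover, each cell contributes at most $(2\gamma)^d$ to $\PP(\|u\|_\infty<\gamma)$. The event $\Omega=\{\|u\|_\infty\ge\gamma\}$ therefore has probability at least $1-2^{-d}\ge3/4$.

\medskip\noindent\textbf{Stage 2 - Analyticity.} Suppose $X\in\mathcal C_i$. The function $e_l(t)=z_l(X_t)-z_i(X_t)$ is affine, with slope $v_l$ say, and is non-positive on $[0,1]$. Take a complex $t$ with $\operatorname{Re}t\in[\tau,1-\tau]$ and $|\operatorname{Im}t|\le\varrho$. Then $\operatorname{Re}e_l(t)\le-|v_l|\tau$.

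If $|v_l|\varrho\le1$, then $e^{e_l(t)}$ has positive real part. Otherwise $|e^{e_l(t)}|\le e^{-L}\le1/(2m)$. Since $e_i=0$, we get $\operatorname{Re}\sum_le^{e_l(t)}\ge1/2$. So $t\mapsto F(X_t)$ is holomorphic on this rectangle, with modulus at most $2mB$. Cauchy's estimate gives
\[
\Big|\frac{d^{2q}}{dt^{2q}}F(X_t)\Big|\le2mB\,(2q)!\,\varrho^{-2q},\qquad t\in[2\tau,5\tau].
\]
On $\Omega$, let $\zeta=b/(N\|u\|_\infty)\le b\varrho$. Let $T$ be independent of $(X,X')$ and uniform on $[3\tau,4\tau]$. For a function $G$ on the cube, define
\[
\mathsf DG=4^{-q}\sum_{l=-q}^q(-1)^l\binom{2q}{q+l}G(X_{T+l\zeta}).
\]
All the times $T+l\zeta$ lie in $[2\tau,5\tau]$. The mean value theorem for finite differences and $(2q)!\le4^qq^{2q}$ give
\[
|\mathsf DF|\le2mB(qb)^{2q}\le2mB\cdot512^{-2q}.
\]
We have $\beta\ge c\,q^{-5/2}d^{-7}L^{-2}m^{-1}$, with $c$ independent of $C_0$, and $2m^2Bd^7L^2\le e^{9L}$. So $|\mathsf DF|\le\beta$ once $C_0$ is large.

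\medskip\noindent\textbf{Stage 3 - Detecting a bump.} Let $j^*$ attain $\|u\|_\infty$. Given $(X,X')\in\Omega$, the variable $N(X_T)_{j^*}$ is uniform on an interval of length at least $1$. So the event that $\Omega$ holds and $N(X_T)_{j^*}$ is within $b/4$ of $\mathbb Z$ has probability at least $3b/16$.

By the density bound, the probability that one coordinate of $NX_T$ is within $b/4$ of $\mathbb Z$ while another is within $2qb$ of $\mathbb Z$ is at most $4d^2\cdot\frac b2\cdot4qb=b/16$. Remove this event. What remains has probability at least $b/8$.

On the remaining event, coordinate $j^*$ of $NX_{T+l\zeta}$ moves by exactly $b$ per step, and every other coordinate moves by at most $b$ per step. Hence $f(X_T)=\alpha$, and $f(X_{T+l\zeta})=0$ for $0<|l|\le q$. It follows that $\mathsf Df=\alpha4^{-q}\binom{2q}q\ge2\beta$, and so $|\mathsf D(f-F)|\ge\beta$.

The absolute weights in $\mathsf D$ sum to one. Therefore one of the $2q+1$ points $X_{T+l\zeta}$ lies in $E=\{|f-F|\ge\beta\}$. For each $l$,
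\[
\PP(\Omega,\ X_{T+l\zeta}\in E)\le\frac1\tau\int_{2\tau}^{5\tau}\PP(X_t\in E)\,dt\le12\,\PP(X\in E).
\]
Thus $\PP(X\in E)\ge b/(96(2q+1))\ge c\,d^{-2}L^{-2}$. Finally, $\beta\ge c\,d^{-7}L^{-5}m^{-2/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:lse}}

\textbf{Stage 1 - Upper bounds.} For both gates, $\log\psi$ is $1$-Lipschitz. Changing every parameter by at most $\zeta$ therefore changes the layer by at most $C\zeta$ uniformly. So $\mathcal F_m^\psi$ contains a $1/n$-net in the uniform norm, of cardinality at most $e^{Cm\log n}$.

Put $M=\lfloor n/\log^2n\rfloor$. Gaussian tail bounds and a union bound show that, with probability tending to one, $\|\xi\|_n\le2$ and
\begin{equation}\label{eq:emp}
|\langle\xi,F-f\rangle_n|\le C\sqrt{\frac{m\log n}n}\,\|F-f\|_n+\frac Cn\qquad\text{for all }m\le M,\ F\in\mathcal F_m^\psi.
\end{equation}
The least squares estimator maximizes $\Phi(F)=2\langle\xi,F-f\rangle_n-\|F-f\|_n^2$. With \eqref{eq:emp}, this gives
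\[
\|\widehat F^\psi_m-f\|_n^2\le C\inf_{F\in\mathcal F^\psi_m}\|F-f\|_\infty^2+\frac{Cm\log n}n.
\]
Part (a) follows from Theorem~\ref{thm:approx}(a) with $m=\lceil(n/\log n)^{1/5}\rceil$ and $m'=\lceil(n/\log n)^{d/(d+4)}\rceil$.

\medskip\noindent\textbf{Stage 2 - Few softmax experts underfit.} Let $m_n=\lceil n^{d/(d+4)}\rceil$, and take $f$ from Theorem~\ref{thm:approx}(b) with $m=m_n$ and $B=5$. Then $\|f\|_\infty=o(\sqrt{m_n/n})$.

Each point of the net of $\mathcal F^{\exp}_{m_n}$ differs from $f$ by at least $\beta_n=c\,m_n^{-2/d}(\log n)^{-5}$ on a set of probability at least $\varpi=c(\log n)^{-2}$. By Chernoff's bound, this set contains at least $n\varpi/2$ inputs, except with probability $e^{-n\varpi/8}$. Since $m_n\log n=o(n\varpi)$, this holds for all net points at once with probability tending to one. As $\beta_n\ge2/n$ for large $n$, every $F\in\mathcal F_{m_n}^{\exp}$ then has
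\[
\|F-f\|_n^2\ge\beta_n^2\varpi/8\ge c\,n^{-4/(d+4)}(\log n)^{-12}.
\]
This covers all $m\le m_n$.

\medskip\noindent\textbf{Stage 3 - Many softmax experts overfit.} For $m_n\le q\le M$, cut the cube along $x_1$ into $q$ equal slabs with midpoints $t_l$. By Chernoff's bound, with probability tending to one, every slab contains at least $n/(2q)$ inputs for every such $q$.

Let $g$ be the softmax gate with logits $-q^2(x_1-t_l)^2$, which are affine up to a common term. On slab $l$ we have $g_l\ge e^{-1/4}/(1+\sqrt\pi)\ge1/4$. Put $Z_l=\sum_i\xi_ig_l(X_i)$. Given the inputs, $\sum_l|Z_l|$ has mean at least $2c_1\sqrt{nq}$ for an absolute $c_1\in(0,1)$, and it is $\sqrt n$-Lipschitz in $\xi$. By Gaussian concentration it is at least $c_1\sqrt{nq}$, except with probability $e^{-c_1^2q/2}$. These probabilities sum to $o(1)$ over $q\ge m_n$.

Let $\theta=c_1\sqrt{q/n}$ and $F_q=\theta\sum_l\operatorname{sign}(Z_l)g_l\in\mathcal F_q^{\exp}$. Then
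\[
\langle\xi,F_q\rangle_n\ge\theta^2,\qquad\|F_q-f\|_n\le(1+o(1))\theta,\qquad\langle\xi,f\rangle_n=o_P(m_n/n).
\]
So with probability tending to one, $\Phi(F_q)\ge\theta^2/2$ for all these $q$.

Now let $m>m_n$ and $q=\min\{m,M\}$. From $\Phi(\widehat F_m^{\exp})\ge\Phi(F_q)$ we get $\langle\xi,\widehat F_m^{\exp}-f\rangle_n\ge cq/n$. If $m\le M$, then \eqref{eq:emp} gives
\[
\|\widehat F_m^{\exp}-f\|_n^2\ge\frac{cm}{n\log n}\ge\frac{c\,n^{-4/(d+4)}}{\log n}.
\]
If $m>M$, the Cauchy--Schwarz inequality gives $\|\widehat F_m^{\exp}-f\|_n\ge c/\log^2n$. This proves (b). \qed

\section{Proof of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:conf}}

After a rigid motion, $\mathsf H=\{x_1>0\}$. Let $p_i$ and $\tilde p_i$ be the $x_1$-marginals of $q_i$ and $q_iG$, each multiplied by the density of $X$. Both are log-concave by (F1). With $w(t)=2^{-\one\{t>0\}}$,
\[
\sum_i\int|\tilde p_i-wp_i|\le\E|G-2^{-\one_{\mathsf H}}|.
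\]
It therefore suffices to show that any two integrable log-concave functions $p,\tilde p$ on $\R$ satisfy
\[
\int|\tilde p-wp|\ge\frac\mu{800},\qquad\mu=\min\Big\{\int_{-\infty}^0p,\ \int_0^\infty p\Big\}.
\]
Assume $\mu>0$, and let $J=\{t:|\int_0^tp|\le\mu/10\}$. At each $t\in J$ both tails of $p$ have mass at least $0.9\mu$. So $J$ is a compact interval in the interior of the support.

The function $\log p$ lies below its tangent at $t$, so one of the two tails has mass at most $p(t)/|(\log p)'(t)|$. Hence $|(\log p)'|\le p/(0.9\mu)$ almost everywhere on $J$. Integrating gives $|\log(p(t)/p(0))|\le1/9$, and so
\[
0.89\le p(t)/p(0)\le1.12\qquad\text{on }J.
\]
In particular $J\supset[-2\ell,2\ell]$ for $\ell=\mu/(24p(0))$.

Let $t\in(0,\ell)$. The function $wp/p(0)$ is at least $0.89$ at $t-\ell$, at most $0.56$ at $t$, and at least $0.445$ at $t+\ell$. Log-concavity gives $\tilde p(t)^2\ge\tilde p(t-\ell)\tilde p(t+\ell)$, whereas $0.59^2<0.86\cdot0.415$. So $|\tilde p-wp|\ge0.03\,p(0)$ at one of the three points. Integrating over $t\in(0,\ell)$ gives $\int|\tilde p-wp|\ge0.03\,p(0)\ell=\mu/800$.

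For the last assertion of the lemma, take $G=1/(1+F)$. Use \eqref{eq:key} and $|G-2^{-\one_{\mathsf H}}|\le|F-\one_{\mathsf H}|$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Generate $(X,J,Y)$ from $p$, where $J$ is the latent expert, shared or routed. By (A.1) and \eqref{eq:key}, the law of $X$ given $J$ is log-concave. Put $D=r_J(X)-\E[r_J(X)|J]$ and $Y'=Y-D$. Then $\E D^2\le\Lambda^2$, by boundedness or by (F2).

Given $J$, the variable $Y'$ is an affine function of $X$ plus independent Gaussian noise. It therefore has a log-concave density by (F1). If $\eta_1=0$ it is Gaussian, whatever the gate.

Let $\epsilon_1=64\Lambda^2/\Delta^2$ and $\epsilon_2=64/\Delta^2$, so that $\epsilon_1+\epsilon_2\le\epsilon$ by (A.3). By Chebyshev's inequality, $\PP(|D|>\Delta/8)\le\epsilon_1$, and the noise under $p^*$ exceeds $\Delta/8$ in absolute value with probability at most $\epsilon_2$. Let $U_a=[a\Delta-\Delta/4,a\Delta+\Delta/4]$ and $U=\bigcup_aU_a$. Since $V(p,p^*)\le\epsilon$, we get $\PP(Y'\notin U)\le2\epsilon$.

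Let the label $\lambda(J)$ maximize $a\mapsto\PP(Y'\in U_a|J)$. By (F1), the conditional mass of an interval of length $\Delta/2$ is a log-concave function of its position. For $a\ne\lambda(J)$, the gap adjacent to $U_a$ on the side of $U_{\lambda(J)}$ thus has at least the mass of $U_a$. These gaps are distinct, so
\[
\PP(Y'\notin U_{\lambda(J)})\le2\,\PP(Y'\notin U)\le4\epsilon.
\]
Consequently, the integer nearest to $Y/\Delta$ equals $\lambda(J)$ except with probability $4\epsilon+\epsilon_1$. Under $p^*$ it equals the latent label except with probability $\epsilon_2$. The two joint laws of input and label are therefore within $4\epsilon+\epsilon_1+\epsilon+\epsilon_2\le6\epsilon$ in total variation, which is the claimed bound. Shared weights are constants and $\sum_ig_i=1$, so each $F_a$ is a positive combination. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Suppose that $\MI(I;T)+\E|F-\varphi(T)|\to0$ along a sequence of instances. We suppress the index of the sequence.

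\medskip\noindent\textbf{Stage 1 - Choosing an expert.} Let $P$ be the law of $W$, and define
\[
q_i(t)=\E g_i(t,W),\qquad\bar q_i=\PP(I=i),\qquad\mu_{i,t}(dw)=\frac{g_i(t,w)}{q_i(t)}P(dw),
\]
\[
e_i(t)=|q_i(t)-\bar q_i|+q_i(t)\int|F(t,w)-\varphi(t)|\,\mu_{i,t}(dw).
\]
By Pinsker's inequality, $\E\sum_ie_i(T)\le\sqrt{2\MI(I;T)}+\E|F-\varphi(T)|\to0$. Along a subsequence, $\sum_ie_i(t)\to0$ for almost every $t$ in the support of $\rho$.

Shift all the $s_a$ by a small common amount so that this convergence holds on the finite set $\mathcal T=\{(s_a+s_b)/2\}$. By continuity, the matrix still fails to be positive semidefinite. Since $\sum_i\bar q_i=1$, each instance has an index $i$ with
\[
\sum_{t\in\mathcal T}e_i(t)\le\bar q_i\sum_{t\in\mathcal T}\sum_le_l(t).
\]
For this index and every $t\in\mathcal T$,
\begin{equation}\label{eq:flat}
q_i(t)/\bar q_i\to1,\qquad\int|F(t,w)-\varphi(t)|\,\mu_{i,t}(dw)\to0.
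\end{equation}

\noindent\textbf{Stage 2 - The log-normalizer is nearly affine along a segment.} Since $\varphi\ge0$, we have $Q\ge2$. Let $(W_0,W_1)$ be the coupling of $\mu_{i,s_1}$ and $\mu_{i,s_Q}$ from (F3). For $t=(1-\lambda)s_1+\lambda s_Q\in\mathcal T$, put $W_\lambda=(1-\lambda)W_0+\lambda W_1$. The function $\phi=\log\sum_le^{z_l}$ is convex, so
\[
\Gamma_t=(1-\lambda)\phi(s_1,W_0)+\lambda\phi(s_Q,W_1)-\phi(t,W_\lambda)\ge0.
\]
The logits are affine, so for every $l$,
\begin{equation}\label{eq:interp}
g_l(t,W_\lambda)=e^{\Gamma_t}\,g_l(s_1,W_0)^{1-\lambda}\,g_l(s_Q,W_1)^\lambda.
\end{equation}
Let $\nu_t$ be the law of $W_\lambda$. Then
\[
\KL(\nu_t\|\mu_{i,t})=\KL(\nu_t\|P)-\E\log g_i(t,W_\lambda)+\log q_i(t).
\]
The expectations are finite because $|\log g_i|$ grows at most linearly. By (F3),
\[
\KL(\nu_t\|P)\le(1-\lambda)\,\E\log\frac{g_i(s_1,W_0)}{q_i(s_1)}+\lambda\,\E\log\frac{g_i(s_Q,W_1)}{q_i(s_Q)}.
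\]
Combining the last two displays with \eqref{eq:interp} gives
\begin{equation}\label{eq:deficit}
\KL(\nu_t\|\mu_{i,t})+\E\Gamma_t\le\log q_i(t)-(1-\lambda)\log q_i(s_1)-\lambda\log q_i(s_Q).
\end{equation}
The right side tends to zero by \eqref{eq:flat}. Hence $\Gamma_t\to0$ in probability. By Pinsker's inequality and \eqref{eq:flat}, also $F(t,W_\lambda)\to\varphi(t)$ in probability.

\medskip\noindent\textbf{Stage 3 - Contradiction.} By \eqref{eq:interp}, $e^{-\Gamma_t}F(t,W_\lambda)=\sum_lc_le^{y_lt}$, with random $c_l\ge0$ and $y_l\in\R$ that do not depend on $t$. Its values at the midpoints form the matrix $[\sum_lc_le^{y_ls_a/2}e^{y_ls_b/2}]_{a,b}$, which is positive semidefinite. These matrices converge in probability to $[\varphi((s_a+s_b)/2)]_{a,b}$. The positive semidefinite cone is closed, so this is a contradiction. \qed

\subsection{Proofs of Proposition~\ref{prop:conv} and Corollary~\ref{cor:sample}}

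\textbf{The proposition.} As $t\to\infty$ we have $e^t\sigma(z-t)\to e^z$. The sigmoid gate with logits $z_i-t$ thus converges pointwise to the softmax gate, and dominated convergence gives the first claim. For the second claim,
\[
\sigma(z_i)\prod_{l=1}^k(1+e^{z_l})=\sum_{S\subset[k]:\,i\in S}\exp\Big(\sum_{l\in S}z_l\Big).
\]
Use one copy of expert $i$, with logit $\sum_{l\in S}z_l$, for each of the $k2^{k-1}$ pairs with $i\in S$. The product cancels upon normalization.

\medskip\noindent\textbf{The corollary.} Part (b) is immediate from Theorem~\ref{thm:dense}. For (a), the parameter box contains the truth $p^*$ and has dimension at most $Ckd$. Differentiating the logarithm of each term of \eqref{eq:model} gives
\[
|\log p_\theta-\log p_{\theta'}|\le\|\theta-\theta'\|_\infty G,\qquad G(x,y)=CL^4(1+\|x\|_1+|y|)^2.
\]
Under every model in the class, $\E G\le M:=CL^6d^2$.

Take a grid of mesh $\zeta=1/(200nM)$, and let $\theta'$ be a grid point within $\zeta$ of the estimator $\hat\theta$. By Markov's inequality, $\zeta\sum_iG(X_i,Y_i)\le1$ with probability at least $0.995$. On this event the log-likelihood of $\theta'$ is at least that of $p^*$ minus one. Also $V(p_{\hat\theta},p_{\theta'})\le\zeta M\le\epsilon/2$ for the sample sizes considered.

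Now fix a grid point at $V$-distance at least $\epsilon/2$ from $p^*$. Its Hellinger affinity with $p^*$ is at most $e^{-\epsilon^2/8}$. By Markov's inequality, its log-likelihood is that large with probability at most $e^{1/2-n\epsilon^2/8}$. The grid has at most $\exp(Ckd\log(nLd))$ points, and a union bound completes the proof. \qed

\end{document}
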